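\documentclass[sigconf,nonacm,screen=true]{acmart}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{bm}
\newcommand{\tname}{\textsc{SHARP}}
\newcommand{\pushname}{\textsc{Shared-Push}}
\newcommand{\blockname}{\textsc{Block-Reuse}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{\textsc{SHARP}: Faster Feature Propagation for Graph Neural Networks with Shared Pushes and Block Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decoupled Graph Neural Networks (GNNs) precompute the Personalized PageRank (PPR) of $F$ feature vectors on a graph with $n$ nodes and $m$ edges. The SCARA algorithm of Liao et al.\ does so with absolute error $\lambda$ in $O(F\sqrt{m\log n}/\lambda)$ time. One vector is now known to cost $\tilde\Theta(\min\{m,\lambda^{-2}\})$ in the worst case, so further progress has to come from sharing work among features.
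We present \tname{}, which gains a polynomial factor from sharing on arbitrary directed graphs, without assuming that the features resemble each other. Beyond reading the input, its first algorithm takes $O\big(F\sqrt{n\log n}/\lambda+(m^2F\log n/\lambda^2)^{1/3}\big)$ expected time and keeps the $O(nF)$ memory of SCARA. We prove that both terms are necessary for subtraction-free propagation plans, up to logarithmic factors, unless Monte Carlo sampling or power iteration is already cheaper. The second algorithm passes this barrier with fast matrix multiplication. For input size $N=m+nF$ it takes $\tO(N+N^{1-\gamma}(F/\lambda^2)^{\gamma})$ time with $\gamma=0.381$. When $F$ is at least the average degree, the cost per feature thus falls from $\tO(n+\sqrt m/\lambda)$ to $\tO(n+n^{0.619}/\lambda^{0.762})$.
\end{abstract}

\maketitle

\begin{table*}[t]
\caption{Time to propagate $F$ features with absolute error $\lambda$, omitting logarithmic factors and the time to read the input. Here $d=m/n$ and $z=\nnz(\bm X)$. The last column takes $F=d=n^{1/4}$, $\lambda=m^{-1/2}$ and maximum degree $d_{\max}=\Theta(n)$.}
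\label{tab:complexity}
\centering\small
\begin{tabular}{@{}l|ll|l@{}}
\toprule
\textbf{Method} & \textbf{Graphs} & \textbf{Precomputation Time} & \textbf{Example}\\
\midrule
SCARA \cite{scara} & directed & $F\sqrt m/\lambda$ & $mF$\\
Monte Carlo \cite{fogaras,jiang} & directed & $F/\lambda^2$ & $mF$\\
Power iteration \cite{page} & directed & $mF$ & $mF$\\
RBS on all targets \cite{rbs} & directed & $\sqrt{nm}/\lambda$, plus a product with $\bm X$ & $\ge mF^2$\\
Adaptive backward push \cite{wwy} & undirected & $F\sqrt{d_{\max}}/\lambda$ & $mF^{1/2}$\\
\midrule
\textbf{\tname{}}, Theorem~\ref{thm:push}(a) & directed & $F\sqrt n/\lambda+(m^2F/\lambda^2)^{1/3}$ & $mF^{1/2}$\\
\textbf{\tname{}}, Theorem~\ref{thm:push}(b) & directed & $\sqrt{F(m+z)}/\lambda$ & $mF^{1/2}$\\
\textbf{\tname{}}, Theorem~\ref{thm:main} & directed & $(m+nF)^{0.619}(F/\lambda^2)^{0.381}$ & $mF^{0.381}$\\
\bottomrule
\end{tabular}
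\end{table*}

\section{Introduction}

Graph Neural Networks (GNNs) are widely used to learn from graph data, and on large graphs much of their cost lies in moving node attributes along edges. Decoupled models \cite{sgc,gbp,scara} pay this cost once. They propagate the attribute matrix before training, then train an ordinary neural network on the result. The precomputation is the only stage that touches the graph, so its complexity governs how these models scale with the number of edges.

SCARA, due to Liao, Mo, Luo, Li and Yin \cite{scara}, views each of the $F$ attribute columns as the source distribution of a Personalized PageRank (PPR) query. Its main theorem bounds the precomputation by $O(F\sqrt{m\log n}/\lambda)$ time and $O(nF)$ memory, where $\lambda$ is the absolute error per entry and the time to scan the attributes is not counted.

\para{Existing Approaches Pay for Each Feature Separately.}
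Monte Carlo sampling and power iteration together answer one query in $\tO(\min\{m,\lambda^{-2}\})$ time, which is at most $\tO(\sqrt m/\lambda)$. Jiang, Liu, Luo and Xiao \cite{jiang} proved a matching lower bound. Hence no better single-query algorithm can reduce the total $F\min\{m,\lambda^{-2}\}$ by a polynomial factor. SCARA does reuse results between columns, but it saves only on columns that overlap a small set of base vectors, and its worst-case bound is that of $F$ independent queries. We ask whether unrelated features can share work.

\para{Our Contributions.}
We show that they can. Table~\ref{tab:complexity} compares our framework \tname{} (SHARed Propagation) with earlier bounds. Write $d=m/n$ and $N=m+nF$.
\begin{itemize}
\item \pushname{} lets one round of backward pushes serve every feature. Combined with plain sampling at low precision, it improves the bound of SCARA by a factor $\Omega(\sqrt{\min\{F,d\}})$, apart from the cost of scanning the attributes. It is unbiased and uses $O(nF)$ memory (Theorem~\ref{thm:push}).
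\item \blockname{} turns each expensive feature into dense matrix blocks that are applied to all features at once. This gives our main result, time $\tO(N+N^{1-\gamma}(F/\lambda^2)^\gamma)$ for every $\gamma>1/(5-\omega)$, where $\omega$ is the matrix multiplication exponent. When $F$ is a sufficiently small power of $n$, $\gamma$ can be taken arbitrarily close to $1/3$ (Theorem~\ref{thm:main}).
\item We determine, up to logarithmic factors, the worst-case size of subtraction-free propagation plans, a model that contains fixed schedules of pushes and random walks. The best of \pushname{}, Monte Carlo and power iteration is optimal in this model (Theorem~\ref{thm:lower}).
\end{itemize}

\para{Paper Organization.}
Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:method} develops the two algorithms and their complexity. Section~\ref{sec:eval} proves the lower bound and compares the running times, and Section~\ref{sec:conclusion} concludes.

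\section{Preliminaries and Related Works}
\label{sec:prelim}

\para{Notations.}
Let $G=\langle V,E\rangle$ be a directed graph with $n\ge2$ nodes and $m$ edges, given by its in- and out-adjacency lists. An undirected edge counts as two directed edges. Each node $u$ has out-degree $d(u)\ge1$. The transition matrix has entries $T(u,v)=1/d(u)$ for $(u,v)\in E$. For a constant teleport probability $\alpha\in(0,1)$, the PPR matrix is
\[
\bm\Pi=\sum_{l\ge0}\alpha(1-\alpha)^l\bm T^l .
\]
Its entry $\pi(u,t)$ is the probability that a random walk from $u$, stopping with probability $\alpha$ before each step, ends at $t$. Its rows sum to $1$.

The attribute matrix $\bm X=(\bm x_1,\dots,\bm x_F)$ has $z$ nonzero entries, and $F\le n^{O(1)}$. As in \cite{scara}, each column is a probability vector. Signed columns can be split into their positive and negative parts. The \emph{feature PPR} is $\pi(\bm x;t)=\sum_u x(u)\pi(u,t)$.

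We count arithmetic operations and random draws at unit cost. With alias tables \cite{walker}, built in $O(z)$ time, a walk from $\bm x_f$ takes $O(1)$ expected time. The notation $\tO$ hides factors polylogarithmic in $n/\lambda$. Throughout,
\[
N=m+nF,\qquad L=\ln(4n^2F),\qquad W=FL/\lambda^2 .
\]

\para{Pre-Propagation Models.}
SGC \cite{sgc} propagates by repeated sparse matrix products. GBP \cite{gbp} uses bidirectional propagation under a degree-dependent error bound. SCARA \cite{scara} applies forward push and random walks to each column. Its embedding is obtained by scaling a column by powers of the degrees, normalizing it, computing its feature PPR, and scaling again. The scalings take constant time per entry. Like SCARA, we measure the error on the feature PPR.

\para{PPR with Absolute Error.}
The closest work is by Wei, Wen and Yang \cite{wwy}. They locate targets of large PPR by a pilot sample and refine them with the bidirectional estimator of Lofgren, Banerjee and Goel \cite{bippr}. One query costs $\tO(\sqrt m/\lambda)$, or $\tO(\sqrt{d_{\max}}/\lambda)$ on undirected graphs. We use both ingredients, along with the bound on the total cost of backward push over all targets \cite{lofgrengoel}. Balancing push against Hoeffding's inequality is known to give a $\lambda^{-2/3}$ dependence for a single entry; see Kwok, Wei and Yang \cite{kwok}. What \pushname{} adds is the amortization over features, which requires a bound on the cost of evaluating all the estimators.

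Randomized backward search (RBS) \cite{rbs} approximates all of $\bm\Pi$ in $\tO(\sqrt{nm}/\lambda)$ time. For $F\le n$ single-node sources, Theorem~\ref{thm:push}(b) gives $\tO(m+\sqrt{Fm}/\lambda)$. Vial and Subramanian \cite{vial} share work among many source--target pairs, with savings that depend on how clustered those nodes are.

\para{Matrix Multiplication.}
Sampling estimates of nonnegative matrix products go back to Cohen and Lewis \cite{cohenlewis} and were refined by Apers, Cornelissen and Wang \cite{apers}. Their worst case on our problem is the Monte Carlo bound. \blockname{} borrows two ideas from exact multiplication. Larsen and Williams \cite{larsen} extract submatrices exposed by expensive queries and bound their number by a potential. Gupta et al.\ \cite{gupta} peel dense clusters off a sparse product and multiply them by a dense algorithm. Our potential is probability mass.

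Call a pair $(\kappa,\beta)$, with $\kappa\ge1$ an integer and $0\le\beta\le1$, \emph{admissible} if a $\tau\times\tau^\kappa$ matrix and a $\tau^\kappa\times\tau$ matrix can be multiplied in $O(\tau^{\kappa+2-\beta})$ operations. We use two known facts.
\begin{itemize}
\item[(M1)] The pair $(1,\beta)$ is admissible for $0\le\beta<3-\omega$, and $\omega<2.372$ \cite{alman}.
\item[(M2)] For every $0\le\beta<1$, some pair $(\kappa,\beta)$ is admissible. This is the theorem of Lotti and Romani \cite{lotti} that the rectangular exponent satisfies $\omega(1,\kappa,1)-\kappa\to1$ as $\kappa\to\infty$.
\end{itemize}

\section{\tname{} Framework}
\label{sec:method}

\subsection{Overview}

We solve the following problem. It is slightly stronger than the one in \cite{scara}, which treats entries one at a time and only above a threshold.

\begin{definition}[\textbf{Approximate Feature Propagation}]
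\label{def:problem}
Given $G$, $\bm X$ and $0<\lambda<1$, compute estimates such that, with probability at least $1-1/n$,
\[
|\hat\pi(\bm x_f;t)-\pi(\bm x_f;t)|\le\lambda\quad\text{for all $f$ and $t$.}
\]
Estimates that are not listed in the output are zero.
\end{definition}

Sampling estimates a probability below $p$ from about $p/\lambda^2$ walks, and a feature has at most $1/p$ \emph{heavy} targets above $p$. Different features may have different heavy targets. We therefore push backward from every node, and all features share this cost. Each heavy entry then reduces to inner products of length $n$. This is \pushname{}, and balancing $p/\lambda^2$ against $n/p$ explains its term $\sqrt n/\lambda$ per feature.

To do better, we must avoid most of these inner products. A feature with many heavy targets exposes a submatrix with a large average entry. \blockname{} cuts this submatrix out and multiplies it with all features at once. The whole matrix has mass at most $n$, so the submatrices cut out have total area $O(n/p)$, however many features there are.

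Both algorithms use the following standard estimates.

\begin{lemma}
\label{lem:sample}
Let $p,\varepsilon,\ell>0$ and $M\ge6\ell(1/p+p/\varepsilon^2)$. Let $\bar Z$ be the average of $M$ independent copies of a $[0,1]$-valued variable with mean $\mu$.
\begin{itemize}
\item[(i)] If $\mu>2p$, then $\Pr[\bar Z<p]\le e^{-\ell}$. If $\mu<p/2$, then $\Pr[\bar Z\ge p]\le e^{-\ell}$.
\item[(ii)] If $\mu\le2p$, then $\Pr[|\bar Z-\mu|>\varepsilon]\le2e^{-\ell}$.
\end{itemize}
\end{lemma}
\begin{proof}
The Chernoff bounds give $e^{-Mp/4}$ and $e^{-Mp/6}$ in (i). In (ii) the variance is at most $2p$, so Bernstein's inequality gives $2\exp(-M\varepsilon^2/(4p+2\varepsilon/3))$. Since $1/p+p/\varepsilon^2\ge2/\varepsilon$, we have $M\ge\ell(4p/\varepsilon^2+4/\varepsilon)$, which suffices.
\end{proof}

\subsection{\pushname{}}

\para{Backward Push on All Targets.}
Fix $k\ge1$. Backward push \cite{andersen,lofgrengoel} from a target $t$ starts with reserve $\bm q_t=\bm0$ and residue $\bm r_t=\bm e_t$. While some node $v$ has $\delta=r_t(v)>1/k$, it sets $r_t(v)$ to zero, adds $\alpha\delta$ to $q_t(v)$, and adds $(1-\alpha)\delta T(u,v)$ to $r_t(u)$ for every in-neighbor $u$ of $v$. Let $\bm Q$ and $\bm R$ have the final vectors $\bm q_t$ and $\bm r_t$ as columns. The next lemma collects their known properties.

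\begin{lemma}
\label{lem:back}
We have $\bm\Pi=\bm Q+\bm\Pi\bm R$, and all entries of $\bm R$ lie in $[0,1/k]$. The matrices $\bm Q$ and $\alpha\bm R$ are nonnegative with row sums at most $1$. The $n$ runs take $O(mk)$ time in total, so $\nnz(\bm Q)+\nnz(\bm R)=O(mk)$.
\end{lemma}
\begin{proof}
Since $\bm\Pi\bm e_v=\alpha\bm e_v+(1-\alpha)\bm\Pi\bm T\bm e_v$, a push does not change $\bm q_t+\bm\Pi\bm r_t$. This proves the identity. As $\bm\Pi\ge\alpha\bm I$ entrywise, it follows that $\bm Q+\alpha\bm R\le\bm\Pi$, which bounds the row sums. A push at $v$ adds more than $\alpha/k$ to row $v$ of $\bm Q$. Hence $v$ is pushed at most $k/\alpha$ times over all targets, each time at a cost of one plus its in-degree.
\end{proof}

\para{Random Walks and Combination.}
Lemma~\ref{lem:back} gives
\begin{equation}
\label{eq:invariant}
\pi(\bm x_f;t)=\langle\bm x_f,\bm q_t\rangle+\E[r_t(v)],
\end{equation}
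where $v$ is the endpoint of a walk from $\bm x_f$. Algorithm~\ref{alg:push} uses this identity on heavy targets and plain frequencies elsewhere. The call $\textsc{Walk}(\bm x,M)$ returns the empirical distribution of the endpoints of $M$ fresh walks from $\bm x$, as a sparse vector.

\begin{algorithm}[t]
\caption{\pushname{}}
\label{alg:push}
\begin{algorithmic}[1]
\Require $G$, $\bm X$, error $\lambda$, depth $k\ge1$, threshold $p\ge\lambda$
\Ensure Estimates $\hat\pi(\bm x_f;t)$
\State $M\gets\lceil6L(1/p+p/\lambda^2)\rceil$, \ $M'\gets\lceil L/(k\lambda)^2\rceil$
\For{$f=1,\dots,F$}
  \State $H_f\gets$ nodes with value at least $p$ in $\textsc{Walk}(\bm x_f,M)$
  \State $\hat\pi(\bm x_f;\cdot)\gets\textsc{Walk}(\bm x_f,M)$
  \State $\bm y_f\gets\textsc{Walk}(\bm x_f,M')$
\EndFor
\ForAll{$t\in V$}
  \State compute $\bm q_t,\bm r_t$ by backward push with threshold $1/k$
  \ForAll{$f$ with $t\in H_f$}
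    \State $\hat\pi(\bm x_f;t)\gets\langle\bm x_f,\bm q_t\rangle+\langle\bm y_f,\bm r_t\rangle$ \label{line:inner}
  \EndFor
  \State discard $\bm q_t$ and $\bm r_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:push}
Algorithm~\ref{alg:push} is unbiased and satisfies Definition~\ref{def:problem}. It uses $O(nF)$ memory besides the graph, and its expected time is
\begin{equation}
\label{eq:cost}
O\Big(z+mk+\frac W{k^2}+pW+\frac{z+\min\{nF,\,W/k^2\}}p\Big).
\end{equation}
\end{lemma}
\begin{proof}
The set $H_f$ is independent of the two estimators between which it chooses. The plain frequency is unbiased, and so is line~\ref{line:inner} by Eq.~\eqref{eq:invariant}.

Fix $f$ and $t$. By Lemma~\ref{lem:sample}(i), the probability that $t\notin H_f$ although $\pi(\bm x_f;t)>2p$ is at most $e^{-L}$. Condition on any $H_f$ for which this does not happen. If $t\notin H_f$, the error exceeds $\lambda$ with probability at most $2e^{-L}$ by Lemma~\ref{lem:sample}(ii). If $t\in H_f$, then $\langle\bm y_f,\bm r_t\rangle$ averages $M'$ independent variables in $[0,1/k]$, and Hoeffding's inequality gives $2\exp(-2M'k^2\lambda^2)\le2e^{-L}$. The total failure probability is at most $3nFe^{-L}<1/n$.

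Since $p\ge\lambda$ and $F\le z$, the walks cost $O(z+pW+W/k^2)$. The pushes cost $O(mk)$. We have $|H_f|\le1/p$, and line~\ref{line:inner} needs to scan only the supports of $\bm x_f$ and $\bm y_f$. The latter has size at most $\min\{n,M'\}$. Summing over $f$ gives the last term of Eq.~\eqref{eq:cost}, which also pays for listing the features of each target.

Each feature needs $O(n)$ memory. The current $\bm q_t$ and $\bm r_t$ are held in two arrays of length $n$, and only the touched entries are cleared between targets.
\end{proof}

\subsection{\blockname{}}

Line~\ref{line:inner} computes entries of two matrix products. We now treat such products directly. Let $\bm B$ be a nonnegative $n\times n$ matrix with row sums at most $1$, and let $\bm y_1,\dots,\bm y_F$ be arbitrary probability vectors. We want every entry of every $\bm y_f^\top\bm B$ to within $\lambda$.

Fix an admissible pair $(\kappa,\beta)$ and an integer $\tau\ge1$, and set
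\begin{gather*}
p=\tau^{-1-\beta},\qquad J=\lfloor\log_2n\rfloor+1,\qquad \ell=\ln(12n^2FJ),\\
M=\lceil6\ell(1/p+pJ^2/\lambda^2)\rceil .
\end{gather*}

\para{Pieces.}
For each $f$, sort the nodes by decreasing $y_f(u)$. For $0\le j<J$, the nodes with ranks in $[2^j,2^{j+1})$ form a set $S$, and we call $(f,S)$ a \emph{piece}. The pieces of a feature partition $V$. The entry of rank $i$ is at most $1/i$, so
\begin{equation}
\label{eq:flat}
|S|\,y_f(u)\le1\qquad\text{for all }u\in S .
\end{equation}

The algorithm maintains a remainder $\bm B'$, obtained from $\bm B$ by setting entries to zero. Define
\[
b_S(t)=\frac1{|S|}\sum_{u\in S}B'(u,t).
\]
A \emph{sample from $S$} picks $u\in S$ uniformly and returns $(u,t)$ with probability $B'(u,t)$, or nothing with the remaining probability. Thus it hits column $t$ with probability $b_S(t)$. To draw it, we use an alias table for row $u$ of $\bm B$, with one extra outcome for the missing mass, and return nothing if the chosen entry has been deleted. After sorting the rows, drawing a sample and reading or deleting an entry each take $\tO(1)$ time.

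\para{Block Selection and Residue Calculation.}
Algorithm~\ref{alg:block} makes two passes over the pieces. The first finds heavy columns and cuts them out in groups of $\tau$. The second multiplies each piece by the final remainder, exactly on the heavy columns that are left and by sampling on all others.

\begin{algorithm}[t]
\caption{\blockname{}}
\label{alg:block}
\begin{algorithmic}[1]
\Require $\bm B$, vectors $\bm y_1,\dots,\bm y_F$, error $\lambda$, width $\tau$
\Ensure Estimates $\bm o_f$ of $\bm y_f^\top\bm B$
\State $\bm B'\gets\bm B$, \ $\bm o_f\gets\bm0$ for all $f$
\ForAll{pieces $(f,S)$}
  \State draw $M$ fresh samples from $S$
  \State $H_{f,S}\gets$ columns hit at least $pM$ times \label{line:pilot}
  \While{$|S|\ge\tau^\kappa$ and $|H_{f,S}|\ge\tau$}
    \State remove a set $Z$ of $\tau$ columns from $H_{f,S}$
    \State abort if the blocks $S\times Z$ so far have total area $>2n/p$
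    \State add $\bm y_g[S]^\top\bm B'[S,Z]$ to $\bm o_g[Z]$ for all $g=1,\dots,F$ \label{line:fmm}
    \State $\bm B'[S,Z]\gets\bm0$
  \EndWhile
\EndFor
\ForAll{pieces $(f,S)$}
  \State add $\sum_{u\in S}y_f(u)B'(u,t)$ to $o_f(t)$ for all $t\in H_{f,S}$ \label{line:exact}
  \State draw $M$ fresh samples from $S$
  \ForAll{samples $(u,t)$ with $t\notin H_{f,S}$}
    \State add $|S|\,y_f(u)/M$ to $o_f(t)$ \label{line:light}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:blockcorrect}
With probability at least $1-1/(4n)$, Algorithm~\ref{alg:block} does not abort and all its estimates have error at most $\lambda$.
\end{lemma}
\begin{proof}
Call the first pass \emph{good} if, at each execution of line~\ref{line:pilot}, the set $H_{f,S}$ contains every $t$ with $b_S(t)>2p$ and no $t$ with $b_S(t)<p/2$. Here $b_S$ refers to the remainder at that moment. The samples are fresh, so Lemma~\ref{lem:sample}(i) applies conditionally on the past. The pass is good except with probability $nFJe^{-\ell}$. Condition on a good pass.

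The blocks cut for one piece have disjoint column sets. Each column $t$ of a block $S\times Z$ therefore still has $b_S(t)\ge p/2$ when it is cut, and the cut lowers the sum of the entries of $\bm B'$ by at least $|S||Z|p/2$. This sum starts at no more than $n$ and stays nonnegative. Hence
\begin{equation}
\label{eq:area}
\sum_{\text{blocks}}|S||Z|\le2n/p ,
\end{equation}
and the algorithm does not abort.

The matrix $\bm B$ is the sum of the final $\bm B'$ and the blocks as they were when cut. Line~\ref{line:fmm} accounts exactly for every block and every feature. It remains to examine the contribution of the final $\bm B'$.

Fix a piece $(f,S)$ and a column $t$. If $t$ is still in $H_{f,S}$, then line~\ref{line:exact} is exact. Otherwise the final value of $b_S(t)$ is at most $2p$: either $t$ was removed from $H_{f,S}$ and $b_S(t)=0$, or it was never included, and $\bm B'$ has only decreased since. Line~\ref{line:light} averages $M$ independent variables, each equal to $|S|y_f(u)$ if the sample is $(u,t)$ for some $u$, and to $0$ otherwise. By Eq.~\eqref{eq:flat} they lie in $[0,1]$ and have mean
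\[
\sum_{u\in S}y_f(u)B'(u,t)\le b_S(t)\le2p .
\]
By Lemma~\ref{lem:sample}(ii), the error exceeds $\lambda/J$ with probability at most $2e^{-\ell}$. Each feature has $J$ pieces, so the errors add up to at most $\lambda$. The total failure probability is at most $3nFJe^{-\ell}=1/(4n)$.
\end{proof}

\begin{lemma}
\label{lem:blocktime}
Suppose that $\tau\le\min\{F,n\}$, and that $\kappa=1$ or $\tau^{\kappa+1}\le n$. Then Algorithm~\ref{alg:block} runs in time
\[
\tO\Big(\nnz(\bm B)+nF\tau+\frac F{\lambda^2\tau^{1+\beta}}\Big).
\]
\end{lemma}
\begin{proof}
Sorting and building the tables take $\tO(\nnz(\bm B)+nF)$ time. The $2FJM$ samples take $\tO(F/p+Fp/\lambda^2)$ time, and $1/p\le\tau^2\le n\tau$.

Line~\ref{line:fmm} multiplies an $F\times|S|$ matrix by an $|S|\times\tau$ matrix. Split it into $\lceil F/\tau\rceil\lceil|S|/\tau^\kappa\rceil$ products of the admissible shape. As $F\ge\tau$ and $|S|\ge\tau^\kappa$, these cost $O(F|S|\tau^{1-\beta})$. Up to a logarithmic factor this also covers collecting the operands and adding the results. The cost is thus $\tO(F\tau^{-\beta})$ per unit of area. The abort rule keeps the multiplied area below $2n/p$ in every execution, so the total is $\tO(nF\tau^{-\beta}/p)=\tO(nF\tau)$.

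Line~\ref{line:exact} reads $|S||H_{f,S}|$ entries. If $|S|\ge\tau^\kappa$, then $|H_{f,S}|<\tau$ and this is at most $n\tau$. Otherwise it is at most $\tau^\kappa\min\{n,\tau^{1+\beta}\}$, which is at most $n\tau$ under either hypothesis on $\kappa$. There are $FJ$ pieces.
\end{proof}

\subsection{Complexity Analysis}

We first choose the parameters of \pushname{}.

\begin{theorem}
\label{thm:push}
Approximate feature propagation can be solved with unbiased estimates and $O(nF)$ memory besides the graph, in either of the following expected times:
\begin{align*}
\text{(a)}\quad&O\Big(m+nF+\frac{F\sqrt{n\log n}}\lambda+\Big(\frac{m^2F\log n}{\lambda^2}\Big)^{1/3}\Big),\\
\text{(b)}\quad&O\Big(m+z+\frac{\sqrt{F(m+z)\log n}+F\log n}\lambda\Big).
\end{align*}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:push}, noting that $L=O(\log n)$.

For (a), take $k=\max\{1,(W/m)^{1/3}\}$ and $p=\max\{\lambda,\sqrt{nF/W}\}$. Then $mk+W/k^2\le m+2(m^2W)^{1/3}$. As $z\le nF$, the last two terms of Eq.~\eqref{eq:cost} are $O(\lambda W+\sqrt{nFW})$. Finally, $\lambda W=FL/\lambda=O(\sqrt{nFW})$ because $L=O(n)$.

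For (b), take $k=\max\{1,\sqrt{W/(m+z)}\}$ and $p=\max\{\lambda,\sqrt{(m+z)/W}\}$. Then $W/k^2\le m+z$, so Eq.~\eqref{eq:cost} is $O(m+z+\sqrt{(m+z)W}+\lambda W)$.
\end{proof}

Replacing the inner products by \blockname{} gives the main result.

\begin{theorem}
\label{thm:main}
For every constant $\gamma>1/(5-\omega)$, and in particular for $\gamma=0.381$, approximate feature propagation can be solved in expected time
\[
\tO\big(N+N^{1-\gamma}(F/\lambda^2)^\gamma\big),\qquad N=m+nF .
\]
Moreover, for every $\gamma>1/3$ there is a $\delta>0$ such that the same bound holds whenever $F\le n^\delta$.
\end{theorem}
\begin{proof}
Choose an admissible pair with $1/(2+\beta)\le\gamma$. For the first claim, (M1) provides one with $\kappa=1$. For the second, use (M2) and put $\delta=1/(\kappa+1)$. Let
\[
\theta=\frac F{N\lambda^2},\qquad\tau=\big\lceil\theta^{1/(2+\beta)}\big\rceil .
\]
Since $\tau=O(1+\theta^\gamma)$, it suffices to achieve time $\tO(N\tau)$.

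Suppose that $\tau>\min\{F,n\}$. Then $mF\le N\tau$, because $mF\le m\tau$ if $\tau>F$, and $mF\le n^2F\le nF\tau$ if $\tau>n$. Power iteration, which sums the first $O(\log(2/\lambda))$ terms of the series for $\bm X^\top\bm\Pi$, solves the problem in $\tO(mF)$ time.

Otherwise, compute $\bm Q$ and $\bm R$ with $k=\tau$, in $O(m\tau)$ time. Let $\bm y_f=\textsc{Walk}(\bm x_f,\lceil9L/(\tau\lambda)^2\rceil)$. These walks cost $\tO(N+N\theta/\tau^2)$, and $\theta/\tau^2\le\tau^\beta\le\tau$. By Eq.~\eqref{eq:invariant} and Hoeffding's inequality, except with probability $2nFe^{-2L}\le1/(2n)$,
\[
\big\|\bm x_f^\top\bm\Pi-\bm x_f^\top\bm Q-\bm y_f^\top\bm R\big\|_\infty\le\lambda/3\quad\text{for all }f .
\]
Run \blockname{} on $\bm Q$ and the vectors $\bm x_f$ with error $\lambda/3$. Run it again on $\alpha\bm R$ and the vectors $\bm y_f$ with error $\alpha\lambda/3$. Lemma~\ref{lem:back} shows that both are valid inputs. Return the first result plus $1/\alpha$ times the second. By Lemma~\ref{lem:blockcorrect}, all errors are at most $\lambda$ with probability at least $1-1/n$.

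The hypotheses of Lemma~\ref{lem:blocktime} hold, since for the second claim $\tau^{\kappa+1}\le F^{\kappa+1}\le n$. The two calls take $\tO(m\tau+nF\tau+N\theta/\tau^{1+\beta})=\tO(N\tau)$ time.
\end{proof}

For $F\ge d$ we have $N\le2nF$, so the time per feature is
\[
\tO\big(n+n^{0.619}/\lambda^{0.762}\big).
\]
Both exponents approach $2/3$ when $F$ is a small power of $n$. The bound $\omega\le9/4$ announced in a recent preprint \cite{openai} would allow every $\gamma>4/11$ for all $F$; nothing here depends on it. The algorithm of Theorem~\ref{thm:main} stores $\bm R$, so we do not claim $O(nF)$ memory for it.

\section{Theoretical Evaluation}
\label{sec:eval}

We evaluate \tname{} against a lower bound and against earlier upper bounds. We report no experiments.

\subsection{Evaluation Setting}

Pushes and walks only add and multiply nonnegative numbers. Their schedules also remain accurate if edges and attributes are later dropped or damped, without renormalization. Our model consists of these two properties.

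A \emph{mask} $\xi$ assigns a value $\xi_{fu}\in[0,1]$ to each nonzero entry $x_f(u)$ and a value $\xi_{uv}\in[0,1]$ to each edge. The weight of a walk is the product of the mask values of its starting entry and of the edges it traverses. Let $\Phi_{ft}(\xi)$ be the expected weight of a walk from $\bm x_f$, counted as zero unless it ends at $t$. This is a power series with nonnegative coefficients, and $\Phi_{ft}(\one)=\pi(\bm x_f;t)$.

\begin{definition}[\textbf{Propagation Plan}]
A \emph{plan} for $(G,\bm X,\lambda)$ is a random circuit whose inputs are mask variables and nonnegative constants, and whose gates add or multiply two values. Its outputs $C_{ft}$, some of which may be the constant $0$, must satisfy
\[
\Pr\big[|C_{ft}(\xi)-\Phi_{ft}(\xi)|>\lambda\big]\le1/|V|
\]
for each fixed $\xi$, $f$ and $t$. Its \emph{size} is the expected number of gates.
\end{definition}

The circuit may depend on $G$ and $\bm X$ in any way, and constructing it is free. Its degree is unrestricted, and it may combine values from different features.

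\begin{lemma}
\label{lem:plans}
Power iteration, Monte Carlo with $O(W)$ walks, and \pushname{} yield plans whose size is at most a constant times their expected running time.
\end{lemma}
\begin{proof}
Run the algorithm without a mask. Replay its arithmetic with $T(u,v)$ replaced by $\xi_{uv}T(u,v)$, with $x_f(u)$ replaced by $\xi_{fu}x_f(u)$, and with each walk counted by its weight. Keep the sets $H_f$ and the order of pushes. Eq.~\eqref{eq:invariant} holds for the masked quantities by the same proof. Residues, sample values and the tail of the series stay nonnegative and can only decrease. Hence the error bounds, including those in the proof of Lemma~\ref{lem:push}, still apply.
\end{proof}

The same replay turns the push-and-walk stage of SCARA into a plan. The model excludes algorithms that subtract, such as the reuse stage of SCARA and fast matrix multiplication.

\subsection{Lower Bound}

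Classical monotone lower bounds count the monomials of an exactly computed polynomial \cite{schnorr,jerrumsnir}. A plan only approximates values, so we use derivatives in place of monomials. We show that accuracy forces many large mixed derivatives, and that these require many product gates.

Fix $\rho=9^{-10}$ and $c=(\rho/2)^3/12$. All derivatives are taken at $\rho\one$. For a set $S$ of variables, $\partial_S$ differentiates once in each of them. Below, $j\in\{2,3\}$ and $n$ is sufficiently large.

\begin{lemma}
\label{lem:fourier}
Let $\Phi$ and $C$ be power series with nonnegative coefficients, with $\Phi(\one)\le1$ and $C(\one)\le2$. Let $\mathcal S$ be a family of $K$ sets of $j$ variables, such that for each $S\in\mathcal S$ the coefficient of $\prod_{i\in S}\xi_i$ in $\Phi$ is at least $w\ge n^{-4}$. Suppose that
\[
\Pr_\xi\big[|C(\xi)-\Phi(\xi)|>cw\sqrt K\big]\le4/n
\]
when the $\xi_i$ are independent and uniform in $\{0,\rho\}$. Then $\partial_SC\ge w/2$ for at least $K/2$ sets $S\in\mathcal S$.
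\end{lemma}
\begin{proof}
Put $\varepsilon=cw\sqrt K$ and $D=\lfloor\frac12\log_9n\rfloor\ge3$. Let $\Delta$ consist of the terms of $\Phi-C$ of degree at most $D$. On our masks, the omitted terms have absolute value at most $3\rho^{D+1}\le3n^{-5}\le\varepsilon$ in total. Hence $\Pr[|\Delta|>2\varepsilon]\le4/n$.

Write $\xi_i=\rho(1+\sigma_i)/2$ with uniform signs $\sigma_i$. Bonami's lemma \cite[Chapter~9]{odonnell} states that $\E\Delta^4\le9^D(\E\Delta^2)^2$ for a polynomial of degree at most $D$ in such signs. If $\E\Delta^2>16\varepsilon^2$, the Paley--Zygmund inequality would give
\[
\Pr[|\Delta|>2\varepsilon]\ge\tfrac9{16}\,9^{-D}\ge\tfrac9{16}\,n^{-1/2}>4/n .
\]
So $\E\Delta^2\le16\varepsilon^2$.

Consider a monomial of degree $l$ with variable set $I$. On our masks it equals $\rho^l\prod_{i\in I}(1+\sigma_i)/2$. Its Fourier coefficient on $S$ is zero unless $S\subseteq I$. In that case the coefficient is $\rho^l2^{-|I|}\le(\rho/2)^j\rho^{l-j}$, while the derivative $\partial_S$ of the monomial is at least $\rho^{l-j}$. Apply this to the monomials of $C$, and keep only the contribution of $\prod_{i\in S}\xi_i$ from $\Phi$, the others being nonnegative. This gives
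\[
\widehat\Delta(S)\ge(\rho/2)^j\,(w-\partial_SC)\qquad(S\in\mathcal S).
\]
By Parseval's identity, the number of $S\in\mathcal S$ with $\partial_SC<w/2$ is at most $16\varepsilon^2/((\rho/2)^6w^2/4)=64K/144<K/2$.
\end{proof}

For a gate or input $g$ with nonzero gradient, let $\mu_g$ be the gradient scaled to a probability vector. A product gate $g\times g'$ \emph{$\eta$-joins} variables $i$ and $i'$ if $\mu_g(i)\ge\eta$ and $\mu_{g'}(i')\ge\eta$. One gate $\eta$-joins at most $\eta^{-2}$ pairs. A family of $j$-element sets is \emph{separated} if any two distinct members share at most $j-2$ elements.

\begin{lemma}
\label{lem:join}
Let $C$ be an output of a fixed circuit as above. Let $\mathcal S$ be a separated family in which no set contains an $\eta$-joined pair. Then $\sum_{S\in\mathcal S}\partial_SC\le18\eta\,C(\one)$.
\end{lemma}
\begin{proof}
We claim that the tensor of $j$-th derivatives has the form
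\[
\nabla^jC=\sum_a\nu_a\,\mu_{a,1}\otimes\dots\otimes\mu_{a,j},\qquad\nu_a\ge0,
\]
where all factors are probability vectors, and two of the factors in each term are $\mu_g$ and $\mu_{g'}$ for some product gate $g\times g'$.

We use induction on the circuit. The tensor vanishes at inputs, and sum gates preserve the form. For a product gate,
\[
\nabla^2(gg')=g\nabla^2g'+g'\nabla^2g+\nabla g\otimes\nabla g'+\nabla g'\otimes\nabla g ,
\]
and all values and gradients are nonnegative. This settles $j=2$. The tensor $\nabla^3(gg')$ is the sum of $g\nabla^3g'$, $g'\nabla^3g$, and copies of $\nabla g\otimes\nabla^2g'$ and $\nabla g'\otimes\nabla^2g$ with permuted indices. This settles $j=3$.

The sum $\sum_a\nu_a$ of all entries of $\nabla^jC$ is the $j$-th derivative of $s\mapsto C(s\one)$ at $s=\rho$. Since $l(l-1)\cdots(l-j+1)\rho^{l-j}\le6$ for every degree $l$, this is at most $6C(\one)$.

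Order each $S\in\mathcal S$ as $(i_1,\dots,i_j)$, and fix a term $a$. As $S$ contains no joined pair, some position $l$ has $\mu_{a,l}(i_l)<\eta$. For fixed $l$, the tuples obtained by deleting position $l$ are distinct, because $\mathcal S$ is separated. The products of the other $j-1$ factors therefore sum to at most $1$. Thus term $a$ contributes at most $j\eta\nu_a\le3\eta\nu_a$ to $\sum_S\partial_SC$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n\le m\le n^2$ and $F\le n$, and let $\lambda$ be at most a sufficiently small constant depending on $\alpha$. Over graphs with $\Theta(n)$ nodes and $O(m)$ edges and matrices with $F$ features, the worst-case size of the smallest plan is
\[
\tilde\Theta\Big(\min\Big\{\frac F{\lambda^2},\ mF,\ \frac{F\sqrt n}\lambda+\Big(\frac{m^2F}{\lambda^2}\Big)^{1/3}\Big\}\Big).
\]
The lower bound loses no logarithmic factor.
\end{theorem}
\begin{proof}
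The upper bound follows from Lemma~\ref{lem:plans} and Theorem~\ref{thm:push}(a). Indeed, when the third expression is the smallest, we have $n\le\lambda^{-2}$ and $m\le F/\lambda^2$, so it dominates $m+nF$.

For the lower bound, put $A=4/(\alpha(1-\alpha)^2)$, $\eta=1/(144(A+1))$ and $\Lambda=c/(A\lambda)$. We assume $\Lambda\ge1$. Our graphs have a self-loop at every node and are padded with isolated nodes to have at least $n$ nodes.

\para{One Output.}
Suppose that $\Phi_{ft}(\one)\le1/h$, and that $\Phi_{ft}$ has a separated family of $K$ multilinear monomials of degree $j$, each with coefficient at least $w=1/(AKh)\ge n^{-4}$. Suppose also that $h\sqrt K\le\Lambda$, which means $\lambda\le cw\sqrt K$. We claim that, in expectation, at least $K/8$ members of the family contain an $\eta$-joined pair.

By Markov's inequality, with probability at least $3/4$ the output $C=C_{ft}$ errs by more than $\lambda$ on at most a $4/n$ fraction of the masks with values in $\{0,\rho\}$. With probability at least $1-1/n$,
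\[
C(\one)\le1/h+\lambda\le\min\{2,(A+1)Kw\}.
\]
Both events hold with probability at least $1/2$. Then Lemma~\ref{lem:fourier} gives $K/2$ members with derivative at least $w/2$. By Lemma~\ref{lem:join}, the members without a joined pair have derivatives summing to at most $Kw/8$, so they account for at most $K/4$ of these. The claim follows.

\para{Two Layers.}
Let
\[
s=\min\{n,\lfloor\Lambda^2\rfloor\},\qquad h=\big\lfloor\min\{\Lambda/\sqrt s,\,m/n\}\big\rfloor\ge1 .
\]
Take the undirected complete bipartite graph with sides $U$ and $Z$ of sizes $s$ and $h$, so that $sh\le m$. Let every feature be uniform on $U$. For $t\in Z$, symmetry gives $\Phi_{ft}(\one)\le1/h$. The $K=s$ pairs $\{\xi_{fu},\xi_{ut}\}$ with $u\in U$ are separated. Each has coefficient at least $\alpha(1-\alpha)/(s(h+1))\ge w$, and $w=\Omega(n^{-2})$. So the claim applies.

Different triples $(f,u,t)$ give different pairs. The expected number of joined pairs is therefore at least $Fsh/8$, and the size of the plan is at least
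\begin{equation}
\label{eq:two}
\eta^2Fsh/8=\Omega\big(\min\{F\Lambda^2,\ mF,\ F\sqrt n\,\Lambda\}\big).
\end{equation}

\para{Three Layers.}
Let $h^*=(F\Lambda^2/m)^{1/3}$ and define
\begin{gather*}
h=\min\{F,\max\{1,\lfloor h^*\rfloor\}\},\qquad b=\lfloor F/h\rfloor,\\
K^*=\min\{\Lambda^2/h^2,\ m/b\},\\
a=\lfloor\min\{K^*,n/b\}\rfloor,\qquad a'=\lfloor K^*/a\rfloor .
\end{gather*}
Since $F\le n\le m$, we have $h^3\le\Lambda^2$ and $b\le n$. Hence $K^*,a,a'\ge1$. Moreover $K=aa'$ lies in $[K^*/2,K^*]$, and $a'\le2\max\{1,K^*b/n\}\le2m/n$.

The first layer has $b$ groups of $a$ nodes, the second has $a'$ nodes, and the third has $h$ nodes. Add all directed edges from each layer to the next. This uses at most $4n$ nodes and $bK+a'h\le3m$ edges besides the loops. For each group, let $h$ features be uniform on that group. Any remaining features are arbitrary.

Fix one of these $bh$ features $f$ and a node $t$ of the third layer. Again $\Phi_{ft}(\one)\le1/h$. Consider the $K$ triples $\{\xi_{fu},\xi_{uv},\xi_{vt}\}$, with $u$ in the group of $f$ and $v$ in the second layer. They are separated, and each has coefficient at least
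\[
\frac{\alpha(1-\alpha)^2}{a(a'+1)(h+1)}\ge w=\Omega(n^{-3}).
\]
Also $h\sqrt K\le\Lambda$. By the claim, at least $bh^2K/8$ triples over all $f$ and $t$ contain a joined pair, in expectation.

A pair $\{\xi_{fu},\xi_{uv}\}$ lies in $h$ triples, one for each $t$. A pair $\{\xi_{uv},\xi_{vt}\}$ lies in $h$ triples, one for each feature on the group of $u$. A pair $\{\xi_{fu},\xi_{vt}\}$ lies in one. So the size is at least
\[
\eta^2bhK/8=\Omega(FK^*)=\Omega\big(\min\{F\Lambda^2/h^2,\ mh\}\big).
\]
If $h^*<1$, then $h=1$ and this is $\Omega(F\Lambda^2)$. Otherwise $h\le h^*$, and the minimum is $mh\ge\frac12\min\{mF,mh^*\}$. In both cases the size is
\begin{equation}
\label{eq:three}
\Omega\big(\min\{F\Lambda^2,\ mF,\ (m^2F\Lambda^2)^{1/3}\}\big).
\end{equation}
The larger of Eqs.~\eqref{eq:two} and \eqref{eq:three} gives the theorem.
\end{proof}

\subsection{Performance Comparison}

\para{Against SCARA.}
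The bound of SCARA is $O(\sqrt{mFW})$. If $W\ge m$, then $m\le(m^2W)^{1/3}\le\sqrt{mW}$, and Theorem~\ref{thm:push}(a) gives $O(nF+\sqrt{NW})$. If $W<m$, plain sampling meets the same bound. Apart from scanning the attributes, the gain is therefore at least of order $\sqrt{mF/N}=\Theta(\sqrt{\min\{F,d\}})$ at every precision, with no additional logarithmic factor or memory.

\para{Against the Best General Bounds.}
Let $\theta=F/(N\lambda^2)$. For $\theta\le1$, sampling already takes $\tO(N)$ time. For $\theta\ge1$, answering each query optimally takes $\tO(N\min\{\theta,F,d\})$ time, while Theorem~\ref{thm:main} takes $\tO(N\theta^{0.381})$. The gain is polynomial throughout the interior of the range $1<\theta<\min\{F,d\}^{1/0.381}$. Beyond that range we use power iteration.

\para{Undirected Graphs.}
Assume $F\ge d$, which holds for the statistics of all six datasets in \cite{scara}. When $d_{\max}=\Theta(n)$, the bound of \cite{wwy} is $\tO(N\sqrt\theta)$. The instance behind Eq.~\eqref{eq:two} is undirected, so for $1\le\theta\le d^2$ and parameters as in Theorem~\ref{thm:lower}, no plan improves on this by a polynomial factor in the worst case. Theorem~\ref{thm:main} lowers the exponent of $\theta$ from $1/2$ to $0.381$. The bound of \cite{wwy} can still be the better one when $d_{\max}$ is small or $F$ is much smaller than $d$.

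\section{Conclusion}
\label{sec:conclusion}

We have shown that propagating many arbitrary features together is polynomially cheaper than the worst-case cost of propagating them one at a time. \pushname{} improves the precomputation bound of SCARA within the same memory, and together with the two classical methods it is optimal among subtraction-free plans up to logarithmic factors. \blockname{} goes below that bound and reduces the exponent of $1/\lambda$ from $1$ to $0.762$. Its exponent relies on asymptotically fast matrix multiplication, and our lower bound covers plans only. The complexity of feature propagation for unrestricted algorithms remains open.

\end{document}
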